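\documentclass[aps,pra,reprint,amsmath,amssymb]{revtex4-2}
\usepackage{dsfont}
\usepackage{hyperref}
\newcommand{\im}{\mathrm{i}}
\newcommand{\id}{\mathds{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\smallskip\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Open Quantum Systems with $\Omega(N^2)$ Noise Channels\\
that are Identifiable from One Alias-Free Time Trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Realization theory implies that an autonomous open quantum system cannot be identified when both the preparations and the observables are incomplete. That argument allows the Kossakowski matrix to be indefinite. We ask how large its rank, the number of noise channels, can be in a system that becomes identifiable once positivity is imposed. For every dimension $N\ge22$ we construct a Gorini--Kossakowski--Sudarshan--Lindblad (GKSL) generator of rank at least $(N-2)^2/50$ that is determined, among all GKSL generators, by 113 noise-free time traces tailored to it. For all large multiples $N$ of a fixed integer, we reach rank $\Omega(N^2)$ with one initial state, one observable and $2N^2$ exact samples. Here the candidates are all GKSL generators below the aliasing limit of a suitably chosen sampling interval. The same number of linear measurements cannot determine any generator of rank above $N$. Conversely, with $o(N^2)$ preparations and observables and no control, no generator of rank above $(\sqrt3/2+o(1))N^2$ is identifiable.
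\end{abstract}

\maketitle

\section{Introduction}

The master equation of an $N$-level Markovian system has $N^4-N^2$ real parameters, while the time trace of one observable from one initial state contains only $O(N^2)$ numbers. Input--output data fix the generator at best up to a similarity transformation \cite{BY}, so identification from a few traces normally assumes a known model structure \cite{ZS}.

Parvaiz \emph{et al.}~\cite{Source} gave conditions for identifiability without such structure. For autonomous systems they require a complete set of preparations or a complete set of observables, a rank condition, and sampling below the aliasing limit. They also showed that identification fails whenever both sets are incomplete. In that statement the Kossakowski matrix $\gamma$ ranges over all Hermitian matrices, and the authors single out the constraint $\gamma\succeq0$ as a feature that separates the quantum problem from the classical one. We study how far this constraint alone can relax their conditions.

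Positivity is known to help at low rank. It singles out low-rank states \cite{KKD}, unitary gates \cite{RGK} and channels with few Kraus operators \cite{GJ,KKEG} from incomplete data. Three input states determine a qubit channel of rank two, whereas a channel of full rank needs a complete set \cite{Kuklina}.

Two recent works are closest to ours. Reference~\cite{PMI} finds numerically that, under positivity, at most eight preparations recover a relaxing and dephasing ladder with $N\le6$ levels. Reference~\cite{FST} shows that positivity can protect certain Hamiltonian coefficients from the gauge freedom caused by preparation and measurement errors, given trusted single-qubit control. It does not recover the whole generator. The recovery results just listed use data that are linear in the unknown. They are therefore subject to the rank bound for spectrahedra \cite{Barvinok,Pataki}: $k$ linear measurements cannot single out a positive matrix of rank above $\sqrt k$. With $O(N^2)$ numbers, this allows $O(N)$ noise channels out of a possible $N^2-1$.

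We show that time traces exceed this limit by a factor of order $N$, which is the largest order possible. A fixed number of traces can determine a generator of rank about $N^2/50$ among all physical generators (Result~1). Under the aliasing condition of Ref.~\cite{Source}, a single sampled trace can determine one of rank $\Omega(N^2)$, with a much smaller constant (Result~2). Nothing is assumed about the rank, locality or sparsity of the competing generators. In the other direction, ranks above $(\sqrt3/2+o(1))N^2$ cannot be reached with $o(N^2)$ preparations and observables (Result~3). Results~1 and~2 are existence statements for exact data, and the experiment is designed together with the generator.

The construction uses the nonlinear dependence of a trace on the generator. A large family of jumps acts twice along a cascade, first through matrices $A_k$ and then through their transposes. In between, three random Pauli channels imitate transposition. The double poles of one trace then measure positive definite quadratic forms in the error of $\gamma$, so that $O(N^2)$ numbers impose $\Omega(N^4)$ constraints.

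Section~\ref{sec:background} fixes notation and proves two preliminary lemmas. Section~\ref{sec:model} defines the cascade, and Sec.~\ref{sec:results} contains the three results. Two further lemmas are proved in the appendices.

\section{Background}\label{sec:background}

\subsection{Open quantum systems}

We write a GKSL generator \cite{GKS,Lindblad} on $\mathbb C^N$ as
\begin{equation}\label{eq:gksl}
\begin{aligned}
\cL(\rho)&=G\rho+\rho G^\dagger+\sum_kK_k\rho K_k^\dagger,\\
G&=-\im H-\tfrac12\sum_kK_k^\dagger K_k .
\end{aligned}
\end{equation}
Adding multiples of $\id$ to the jump operators $K_k$ can be compensated by a change of $H$. The \emph{rank} $r$ of $\cL$ is the rank of its Kossakowski matrix $\gamma$. It equals the dimension of the span of the $K_k$ modulo $\id$, and is at most $n=N^2-1$.

Let $\mathfrak h$ be the space of Hermitian $N\times N$ matrices, $\mathfrak h_0$ its traceless part, and $\mathfrak G$ the space of real-linear maps $\mathfrak h\to\mathfrak h_0$. Elements of $\mathfrak G$ correspond linearly and bijectively to pairs of a traceless Hamiltonian and a Hermitian $n\times n$ matrix $\gamma$, and the GKSL generators are those with $\gamma\succeq0$ \cite{GKS,Source}. Thus $\dim\mathfrak G=n+n^2$.

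The Dyson expansion writes $e^{t\cL}$ as a sum of integrals of maps $\rho\mapsto E\rho E^\dagger$, with
\begin{equation}\label{eq:dyson}
E=e^{(t-t_l)G}K_{k_l}\cdots e^{(t_2-t_1)G}K_{k_1}e^{t_1G}.
\end{equation}
The term without jumps has $E=e^{tG}$.

\subsection{Time traces and identifiability}

A \emph{trace} is a function $y(t)=\Tr[O\,e^{t\cL}(B)]$, $t\ge0$, specified by a known pair $(B,O)$ of Hermitian matrices. Each $B$ is a real combination of a state and $\id/N$, so $k$ traces need at most $k+1$ preparations and $k$ observables. For non-Hermitian $B$ and $O$ we speak of a \emph{complex trace}. Its real and imaginary parts are each a combination of two traces.

A list of traces \emph{identifies} $\cL$ within a class of generators if no other member of the class gives the same functions. The class will be either all GKSL generators, or the set $\cK_\omega$ of those whose eigenvalues satisfy $|\mathrm{Im}\,\lambda|<\omega$. For $\omega=\pi/\Delta t$ this is the aliasing condition that Ref.~\cite{Source} imposes on all candidates.

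Within $\cK_{\pi/\Delta t}$, the samples at $t=k\Delta t$, $0\le k<2N^2$, determine a trace. Indeed, the difference of two traces is an exponential polynomial of order at most $2N^2$, and distinct exponents $\lambda$ have distinct values $e^{\lambda\Delta t}$. If $2N^2$ consecutive samples vanish, so do all its coefficients.

The next lemma is the rank argument of Refs.~\cite{Barvinok,Pataki}, applied to generators.

\stmt{Lemma 1.} Let $\cL$ have rank $r$, and let $\mathcal N\subset\mathfrak G$ be a linear space such that all $\cL+\delta$ with $\delta\in\mathcal N$ give the same data. If the data identify $\cL$ within either class, then $\dim\mathcal N\le n^2-r^2$.

\pf The elements of $\mathfrak G$ whose Kossakowski matrix has its range in $\ran\gamma$ form a space of dimension $n+r^2$. If $\dim\mathcal N>n^2-r^2$, this space contains some nonzero $\delta\in\mathcal N$. For small $\eta$ the map $\cL+\eta\delta$ is a GKSL generator, and it lies in $\cK_\omega$ if $\cL$ does. \eop

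In particular, $k$ real linear functionals can identify $\cL$ only if $r^2+n\le k$. For $k=2N^2$ this means $r\le N$.

\subsection{Relations certified by positivity}

A \emph{relation} is an equation $F(K)=0$, where $F(K)=X_1KY_1+X_2KY_2$ with fixed, possibly rectangular, matrices. For a Hermiticity-preserving map $\mathcal E$, put
\begin{equation}
q_F(\mathcal E)=\sum_{\alpha,\beta=1}^2\Tr\big[X_\beta^\dagger X_\alpha\,\mathcal E(Y_\alpha Y_\beta^\dagger)\big].
\end{equation}
Then $q_F(e^{t\cL})$ is a combination of four traces, two from $\alpha=\beta$ and two from the cross terms. The functional $q_F$ is modelled on Lindblad's dissipation function \cite{Lindblad}, and we use it as sums of squares are used in self-testing \cite{SB}. Matrix norms in sums of squares are Frobenius norms.

\stmt{Lemma 2.} Let the GKSL generators $\cL$ and $\cL'$ agree on these four traces.
(i) If $\id$ and all $K_k$ satisfy the relation, then so do all jump operators $K'_k$ of $\cL'$.
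(ii) If all operators \eqref{eq:dyson} satisfy it, then so does $e^{tG'}$ for all $t\ge0$.

\pf For $\mathcal E(\rho)=E\rho E^\dagger$ we have $q_F(\mathcal E)=\|F(E)\|^2$. If $F(\id)=0$, the terms of \eqref{eq:gksl} containing $G$ do not contribute to $q_F$. Differentiating at $t=0$ then gives $\sum_k\|F(K_k')\|^2=\sum_k\|F(K_k)\|^2=0$, which proves (i). For (ii), $\|F(e^{tG'})\|^2\le q_F(e^{t\cL'})=q_F(e^{t\cL})=0$. \eop

\section{A Cascade with Many Noise Channels}\label{sec:model}

\subsection{Three Pauli channels}

Let $M=4^\ell$ with $\ell\ge1$. On $\mathbb C^M$ consider the Pauli strings $W(u,v)=\bigotimes_i\sigma_x^{u_i}\sigma_z^{v_i}$, with $u,v\in\mathbb F_2^{2\ell}$. Split $w\in\mathbb F_2^{2\ell}$ into halves $(w',w'')$ and set
\begin{equation}
\begin{gathered}
\tilde w=(w'',w'),\qquad f(w)=w'\cdot w'',\\
\chi(w)=\frac{2+(-1)^{f(w)}}{2M+\sqrt M}.
\end{gathered}
\end{equation}
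Then $\chi$ is a strictly positive probability distribution. Each of the families
\[
U_2(w)=W(0,w),\quad U_3(w)=W(w,0),\quad U_4(w)=W(w,\tilde w)
\]
consists of $M$ commuting, linearly independent unitaries. They define the unital channels
\begin{equation}
\Lambda_j(x)=\sum_w\chi(w)\,U_j(w)\,x\,U_j(w)^\dagger,\qquad j=2,3,4 .
\end{equation}

\subsection{Model}

Let $m\ge1$ and $N>2m+4M$. Write $\mathbb C^N=\cH_1\oplus\dots\oplus\cH_7$, where $\cH_1$ and $\cH_6$ are copies of $\mathbb C^m$ and $\cH_2,\dots,\cH_5$ are copies of $\mathbb C^M$. Let $P_j$ project onto $\cH_j$, and let $K_{ij}$ be the block of a matrix $K$ that maps $\cH_j$ to $\cH_i$.

Each $\cH_j$ has a preferred orthonormal basis $|j,a\rangle$, $a=1,2,\dots$. For $j=3,4$ it is a common eigenbasis of the $U_j(w)$. Otherwise it is the standard basis, which for $j=2$ diagonalizes the $U_2(w)$. Put $S_j=\sum_aa|j,a\rangle\langle j,a|$, and let $\phi_j\in\cH_j$ be a unit vector whose coordinates $\phi_{j,a}$ in this basis are positive and distinct.

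Fix a small $\varepsilon>0$ and set
\begin{equation}
\begin{gathered}
\Gamma=\varepsilon\,\mathrm{diag}(1,\dots,m),\qquad(\nu_2,\nu_3,\nu_4)=(1,2,1),\\
\mu=\phi_1^\dagger\Gamma\phi_1/M,\qquad c=\sqrt{M/\Tr\Gamma}.
\end{gathered}
\end{equation}
For $j=2,3,4$, let $D_j(v)$ be the matrix that is diagonal in the preferred basis of $\cH_j$ and satisfies $D_j(v)\phi_j=v$. It is linear in $v$. Let $V_j$ be the $M\times M$ matrix with columns $\sqrt{\nu_j\chi(w)/\mu}\;U_j(w)\phi_j$. It is invertible, because $D_j$ maps its columns to linearly independent matrices.

To an $M\times m$ matrix $A$ we associate the operator $K(A)$ whose only nonzero blocks are
\begin{equation}\label{eq:KA}
\begin{aligned}
K_{21}&=A,\\
K_{j+1,j}&=D_j(V_jA\phi_1),\qquad j=2,3,4,\\
K_{65}&=cA^{\top},\\
K_{76}&=\sqrt M\,\phi_7\phi_2^\dagger A .
\end{aligned}
\end{equation}
The map $A\mapsto K(A)$ is linear and injective. The jump operators of our generator are the $K(A)$ with
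\begin{equation}\label{eq:jumps}
A=\sqrt{\Gamma_{aa}/M}\;|b\rangle\langle a|,\qquad 1\le a\le m,\quad1\le b\le M .
\end{equation}
They are traceless and linearly independent, so the rank is $mM$.

Summing over \eqref{eq:jumps} gives $\sum AxA^\dagger=\Tr[\Gamma x]\,\id/M$, and in particular $\sum A\phi_1\phi_1^\dagger A^\dagger=\mu\id$. Hence the jumps from $\cH_j$ to $\cH_{j+1}$ act as $\nu_j\Lambda_j$ for $j=2,3,4$, and
\begin{equation}\label{eq:rates}
\sum_kK_k^\dagger K_k=\Gamma\oplus\id\oplus2\id\oplus\id\oplus\id\oplus\Gamma\oplus0 .
\end{equation}
We choose $H$ so that $G$ is diagonal in the preferred bases, with entries
\begin{equation}\label{eq:g}
\begin{aligned}
g_{1,a}&=-\varepsilon(a/2+\im2^a),& g_{6,a}&=\bar g_{1,a},\\
g_{j,b}&=-\nu_j/2-\im\varepsilon2^b\quad(j=2,3,4),& g_{5,b}&=\bar g_{2,b},
\end{aligned}
\end{equation}
and $G=0$ on $\cH_7$. The real parts agree with \eqref{eq:rates}. This defines $\cL$.

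\subsection{Transfer functions}

Let $\cR(z)$ divide $|i,a\rangle\langle j,b|$ by $z-g_{i,a}-\bar g_{j,b}$, and let $\mathcal J(\rho)=\sum_kK_k\rho K_k^\dagger$. Since $\mathcal J$ moves block $(i,j)$ to block $(i+1,j+1)$, the Laplace transform of $e^{t\cL}$ is the finite sum
\begin{equation}\label{eq:resolvent}
(z-\cL)^{-1}=\sum_{l\ge0}\cR(z)\big(\mathcal J\cR(z)\big)^l .
\end{equation}
Write $\cR_j$ for the restriction of $\cR$ to block $(j,j)$. The passage through the middle of the cascade is described by
\begin{equation}
\cT(z)=2\,\cR_5(z)\Lambda_4\cR_4(z)\Lambda_3\cR_3(z)\Lambda_2\cR_2(z),
\end{equation}
a map on $M\times M$ matrices. Each factor preserves both the multiples of $\id$ and the traceless matrices, so $\cT(z)$ does too.

The poles of $\cR_1$ are $z_{aa'}=g_{1,a}+\bar g_{1,a'}$. These $m^2$ numbers are distinct: a nonzero difference $2^a-2^{a'}$ determines $(a,a')$, and the $z_{aa}$ have different real parts.

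\stmt{Lemma 3.} If $\varepsilon$ is small enough, then $\cT$ is analytic at every $z_{aa'}$, and for every complex matrix $x\ne0$,
\begin{equation}
\mathrm{Re}\,\Tr\big[x^\dagger\,(\cT(z_{aa'})x)^{\top}\big]>0 .
\end{equation}

The proof is in Appendix~\ref{ap:transpose}. We fix such an $\varepsilon$.

\section{Identifiability under Positivity}\label{sec:results}

\subsection{A fixed number of traces}

\stmt{Result 1 (few traces).} For every $N\ge22$ there are a GKSL generator on $\mathbb C^N$ of rank at least $(N-2)^2/50$ and a list of 113 traces that identify it among all GKSL generators on $\mathbb C^N$.

\pf Let $M$ be the largest power of 4 with $M\le(N-2)/5$, and let $m=\lfloor(N-1-4M)/2\rfloor$. Writing $M=\xi(N-2)$ with $1/20<\xi\le1/5$, we get
\[
mM\ge\tfrac12\xi(1-4\xi)(N-2)^2\ge(N-2)^2/50 .
\]
Take $\cL$ from Sec.~\ref{sec:model}. Both $\id$ and every $K(A)$ satisfy the following 21 relations:
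\begin{subequations}\label{eq:rel}
\begin{align}
S_jK_{jj}&=K_{jj}S_j,&&1\le j\le7,\label{eq:ra}\\
K_{jj}\phi_j&=\phi_j\,\phi_7^\dagger K_{77}\phi_7,&&1\le j\le7,\label{eq:rb}\\
S_jK_{j+1,j}&=K_{j+1,j}S_j,&&j=2,3,4,\label{eq:rc}\\
K_{j+1,j}\phi_j&=V_jK_{21}\phi_1,&&j=2,3,4,\label{eq:rd}\\
K_{76}&=\sqrt M\,\phi_7\phi_2^\dagger K_{21}.\label{eq:re}
\end{align}
\end{subequations}
We record their 84 traces, together with these pairs $(B,O)$:
\begin{enumerate}
\item[(A)] $(P_j,\sum_{i<j}P_i)$ for $j\ge2$, and $(P_j,\sum_{i>j+1}P_i)$ for $j\le5$. These are 11 traces.
\item[(B)] The complex traces $(\phi_j\phi_7^\dagger,\phi_7\phi_j^\dagger)$ for $j\le6$. Their real parts already occur in \eqref{eq:rb}, so they add 12 traces.
\item[(C)] The complex trace $(\phi_1\phi_5^\dagger,\phi_6\phi_2^\dagger)$, which adds 4.
\item[(D)] $(\phi_2\phi_2^\dagger,O_3)$, with $O_3$ on $\cH_3$ chosen in Step 4.
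\item[(E)] $(\phi_1\phi_1^\dagger,\phi_6\phi_6^\dagger)$.
\end{enumerate}
The total is 113. Let $\cL'$, with operators $G'$ and $K'_k$, be any GKSL generator with the same traces.

\emph{Step 1: the pattern of the jumps.} For $i\neq j$, the slope of $\Tr[P_ie^{t\cL'}(P_j)]$ at $t=0$ is $\sum_k\|(K_k')_{ij}\|^2$. By (A), $(K_k')_{ij}=0$ unless $i\in\{j,j+1\}$. By Lemma~2(i), every $K_k'$ satisfies \eqref{eq:rel}. Relation \eqref{eq:ra} makes its diagonal blocks diagonal matrices. Since $\phi_j$ has no zero coordinate, \eqref{eq:rb} makes them all the same multiple of the identity. We subtract this multiple and adjust $G'$. The relations still hold, and now only the blocks $(K_k')_{j+1,j}$ can be nonzero.

\emph{Step 2: the evolution between jumps.} The first traces in (A) vanish for all $t$. By the Dyson expansion, $e^{tG'}$ and hence $G'$ are block lower triangular. By Step 1, $G'+G'^\dagger=-\sum_kK_k'^\dagger K_k'$ is block diagonal, so $G'$ is block diagonal.

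For $\cL$, every operator \eqref{eq:dyson} that contains a jump has zero diagonal blocks. Thus Lemma~2(ii) applies to \eqref{eq:ra}, and to \eqref{eq:rb} with $j=7$. It shows that $G'$ is diagonal in the preferred bases and scalar on $\cH_7$. This scalar is imaginary because no jump leaves $\cH_7$, and we remove it by adding a multiple of $\id$ to $H'$.

The traces (B) now give
\[
\sum_a\phi_{j,a}^2e^{tg'_{j,a}}=\sum_a\phi_{j,a}^2e^{tg_{j,a}} .
\]
For fixed $j$ the $g_{j,a}$ are distinct, so the $g'_{j,a}$ are a permutation of them. The weights are also distinct, so the permutation is trivial. Hence $G'=G$. Consequently \eqref{eq:rates} and \eqref{eq:resolvent} hold for $\cL'$, with its own jump operators and the same $\cR$.

\emph{Step 3: the two large jumps are transposes.} Put $A_k=(K_k')_{21}$ and $\hat A_k=(K_k')_{65}$. By \eqref{eq:g} and \eqref{eq:resolvent}, the Laplace transform of (C) is
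\[
\sum_{a,a',b,b'}\frac{\phi_{1,a}\phi_{5,b}\phi_{2,b'}\phi_{6,a'}\sum_k(A_k)_{b'a}\overline{(\hat A_k)_{a'b}}}
{(z-g_{1,a}-g_{2,b})(z-g_{1,a'}-g_{2,b'})}.
\]
The numbers $g_{1,a}+g_{2,b}$ are distinct, as the real part fixes $a$ and the imaginary part then fixes $b$. Double poles therefore come only from terms with $(a',b')=(a,b)$, and they determine each $\sum_k(A_k)_{ba}\overline{(\hat A_k)_{ab}}$. The sum of these over $a$ and $b$ must equal its value for $\cL$, namely $c\Tr\Gamma$.

By \eqref{eq:rates}, $\sum_k\|A_k\|^2=\Tr\Gamma$ and $\sum_k\|\hat A_k\|^2=M=c^2\Tr\Gamma$. It follows that $\sum_k\|\hat A_k-cA_k^\top\|^2=0$. Together with \eqref{eq:rc}--\eqref{eq:re}, this proves
\begin{equation}\label{eq:face}
K_k'=K(A_k)\quad\text{for all }k .
\end{equation}

\emph{Step 4: the middle of the cascade.} Let $\Xi=\sum_kA_k\phi_1\phi_1^\dagger A_k^\dagger$. The jumps from $\cH_2$ to $\cH_3$ multiply the standard matrix unit $|b\rangle\langle b'|$ by
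\[
d_{bb'}=(V_2\Xi V_2^\dagger)_{bb'}/(\phi_{2,b}\phi_{2,b'}),
\]
and $d_{bb}=1$ by \eqref{eq:rates}. For $b\ne b'$, the pole $\zeta=g_{2,b}+\bar g_{2,b'}$ of $\cR_2$ belongs to $|b\rangle\langle b'|$ alone. It is not a pole of $\cR_3$, because $\nu_3\neq\nu_2$. The Laplace transform of (D) has there the residue
\[
\phi_{2,b}\phi_{2,b'}\,d_{bb'}\,\Tr\big[O_3\,\cR_3(\zeta)(|b\rangle\langle b'|)\big].
\]
The last factor is a nonzero real-linear function of the Hermitian matrix $O_3$ and does not involve $\cL'$. We choose $O_3$ so that none of these finitely many factors vanishes. Then all $d_{bb'}$ agree with those of $\cL$. Since $V_2$ is invertible, $\Xi=\mu\id$. By \eqref{eq:face}, the three middle jumps of $\cL'$ act as $\nu_j\Lambda_j$, so $\cL'$ has the same map $\cT(z)$ as $\cL$.

\emph{Step 5: the Kossakowski matrix.} It remains to determine the matrices
\[
x_{aa'}=\sum_kA_k|a\rangle\langle a'|A_k^\dagger .
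\]
For any $M\times M$ matrix $x$, expansion in coordinates gives
\begin{equation}\label{eq:adjoint}
\sum_k\langle a'|A_k^\top x\bar A_k|a\rangle=\Tr\big[x_{aa'}^\dagger x^\top\big].
\end{equation}
The pole $z_{aa'}$ belongs only to $|a\rangle\langle a'|$ in $\cR_1$, and only to $|a'\rangle\langle a|$ in $\cR_6$. By \eqref{eq:resolvent} and \eqref{eq:adjoint}, the coefficient of $(z-z_{aa'})^{-2}$ in the Laplace transform of (E) is therefore $c^2\phi_{1,a}\phi_{1,a'}\phi_{6,a}\phi_{6,a'}$ times
\begin{equation}\label{eq:quadratic}
\Tr\big[x_{aa'}^\dagger\,(\cT(z_{aa'})x_{aa'})^\top\big].
\end{equation}
By \eqref{eq:rates}, $x_{aa'}=\Gamma_{a'a}\id/M+x^\circ_{aa'}$ with $x^\circ_{aa'}$ traceless, and for $\cL$ the traceless part is zero. Both $\cT$ and transposition respect this orthogonal decomposition, so \eqref{eq:quadratic} has no cross terms. Comparison with $\cL$ leaves
\[
\Tr\big[x_{aa'}^{\circ\dagger}\,(\cT(z_{aa'})x^\circ_{aa'})^\top\big]=0,
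\]
and Lemma~3 gives $x^\circ_{aa'}=0$.

All the sums $\sum_k(A_k)_{ba}\overline{(A_k)_{b'a'}}$ thus agree with those of $\cL$. By \eqref{eq:face} and the linearity of $K(\cdot)$, they determine the jump term of \eqref{eq:gksl}. Hence $\cL'=\cL$. \eop

\subsection{A single trace}

To reduce the number of traces, we attach a rotating six-level ancilla and encode two traces in the two quadratures of one sideband. The difficulty is that the same trace must also force every competing generator to contain this ancilla, decoupled from the rest and in the correct frame.

\stmt{Lemma 4.} Suppose that $2k$ traces identify a generator $\cL\in\cK_\omega$ on $\mathbb C^D$ within $\cK_\omega$. Then there is a generator $\tilde\cL\in\cK_{9\omega}$ on $\mathbb C^{6D}$, of the same rank, that is identified within $\cK_{9\omega}$ by $k$ traces, each starting from a density matrix.

\smallskip
The proof is in Appendix~\ref{ap:merge}.

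\stmt{Result 2 (one trace).} Let $N=6^7N_0$ with an integer $N_0\ge22$. There are a state $\rho$, an observable $O$, an interval $\Delta t>0$ and a generator $\cL\in\cK_{\pi/\Delta t}$ on $\mathbb C^N$, of rank at least $(N_0-2)^2/50$, such that the samples
\[
\Tr\big[O\,e^{k\Delta t\cL}(\rho)\big],\qquad k=0,\dots,2N^2-1,
\]
identify $\cL$ within $\cK_{\pi/\Delta t}$.

\pf Take the generator of Result~1 in dimension $N_0$, and any $\omega$ such that it lies in $\cK_\omega$. Repeat traces until there are $2^7$, apply Lemma~4 seven times, and set $\Delta t=\pi/(9^7\omega)$. By Sec.~\ref{sec:background}, the samples determine the remaining trace. \eop

\subsection{The limit of what positivity can do}

The obstruction in Ref.~\cite{Source} uses similarity transformations $\id+\epsilon\,\vec u\vec v^{\,\top}$. We extend it to a large linear space of equivalent generators, to which Lemma~1 applies.

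\stmt{Result 3 (rank limit).} Suppose that the traces of $p$ observables from $s$ preparations identify a generator of rank $r$, among all GKSL generators or within some $\cK_\omega$. Then, for every integer $1\le u\le n-p$,
\begin{equation}\label{eq:limit}
n^2-r^2\ \ge\ u\big(n+1-s-u-\min\{u,p+1\}\big).
\end{equation}
In particular, if $s+p\le n$, then
\begin{equation}\label{eq:limit2}
r^2\le n^2-\big\lfloor(n-s-p)^2/4\big\rfloor .
\end{equation}

\pf Let $d$ be the right side of \eqref{eq:limit}, and assume $d>0$. Let $C:\mathfrak h\to\mathbb R^p$ be the output map. It does not vanish on $\mathfrak h_0$, since otherwise all generators would give the same data. We construct a space $\mathcal N$ of dimension $d$ as in Lemma~1.

Assume first that $\cL$ is observable, meaning that $\mathfrak h_0\cap\ker C$ contains no nonzero $\cL$-invariant subspace. By the real Schur form, $\mathfrak h_0$ has an invariant subspace $V$ of dimension $u+p$ or $u+p+1$. Choose $U\subset V\cap\ker C$ of dimension $u$. Then $\dim(U+\cL U)\le u+\min\{u,p+1\}$.

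The maps $E:\mathfrak h\to U$ that vanish on $U+\cL U$ and on the preparations form a space of dimension at least $d$. They satisfy $E^2=E\cL E=0$, so
\[
(\id+E)\,\cL\,(\id+E)^{-1}=\cL+[E,\cL].
\]
This similarity fixes $C$ and the preparations, and therefore the traces. Moreover, $E\mapsto[E,\cL]\in\mathfrak G$ is injective: if $[E,\cL]=0$, then $\ran E$ is an invariant subspace of $\mathfrak h_0\cap\ker C$. This gives $\mathcal N$.

That construction did not use positivity, and observable elements are dense in $\mathfrak G$. For general $\cL$, take observable $\cL_i\to\cL$ with spaces $\mathcal N_i$ of dimension $d$. A subsequence of the $\mathcal N_i$ converges in the Grassmannian. Its limit serves as $\mathcal N$, because traces depend continuously on the generator.

Lemma~1 now gives \eqref{eq:limit}. The choice $u=\lfloor(n-s-p)/2\rfloor$ gives \eqref{eq:limit2}, which is trivial when this $u$ is zero. \eop

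For $s+p=o(N^2)$ we obtain $r\le(\sqrt3/2+o(1))N^2$. The proof also shows that the trace of Result~2 is shared by an affine space in $\mathfrak G$ of dimension $\lfloor(n-2)^2/4\rfloor$. Exactly one point of that space lies in $\cK_{\pi/\Delta t}$.

\section{Conclusion}

Once $\gamma\succeq0$ is imposed, neither a complete set of preparations nor a complete set of observables is necessary for autonomous identification, even when a constant fraction of all noise channels is active. With a fixed budget of at least 113 traces, the largest identifiable rank lies between $(1/50-o(1))N^2$ and $(\sqrt3/2+o(1))N^2$. Linear measurements of comparable size reach only $O(N)$.

These examples are necessarily special. Generators of rank $r$ have $(2r+1)n-r^2$ parameters, so at large rank no fixed short list of traces identifies an open set of them. We also prove no bound on the number of shots, and the closely spaced poles of the cascade suggest poor conditioning.

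Result~2 has two further restrictions. Its constant, about $1/(50\cdot6^{14})$, is very small. It also uses the aliasing condition as prior information, since the largest frequency of the generator lies within a fraction $9^{-7}$ of $\pi/\Delta t$. Result~1 needs no such prior. We do not know whether one continuous trace can determine a generator of rank $\Omega(N^2)$ without a frequency bound, nor what the optimal constant is for a fixed number of traces.

\appendix

\section{Proof of Lemma 3}\label{ap:transpose}

Imitating transposition by a physical channel is the idea of the structural physical approximation \cite{HE}. Here it is needed as a product of three dephasing channels, which we obtain from the bent function $f$ \cite{Rothaus}.

Summing first over $w'$ gives
\[
\sum_w(-1)^{f(w)+w\cdot v}=\sqrt M\,(-1)^{f(v)} .
\]
Hence $\hat\chi(v)=\sum_w\chi(w)(-1)^{w\cdot v}$ equals
\[
\hat\chi(v)=\frac{2M\delta_{v,0}+\sqrt M\,(-1)^{f(v)}}{2M+\sqrt M},
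\]
which is nonzero and has sign $(-1)^{f(v)}$.

The Pauli string $W(u,v)$ is an eigenvector of $\Lambda_2$, $\Lambda_3$ and $\Lambda_4$, with eigenvalues $\hat\chi(u)$, $\hat\chi(v)$ and $\hat\chi(v+\tilde u)$. Expanding $f(v+\tilde u)=(v'+u'')\cdot(v''+u')$ gives
\[
f(u)+f(v)+f(v+\tilde u)=u\cdot v\pmod2 .
\]
Also $W(u,v)^\top=(-1)^{u\cdot v}W(u,v)$. Thus $x\mapsto(\Lambda_4\Lambda_3\Lambda_2x)^\top$ has positive eigenvalues on an orthogonal basis, and is positive definite.

As $\varepsilon\to0$ we have $z_{aa'}\to0$, while the poles of $\cR_2,\dots,\cR_5$ have real part $-1$ or $-2$. So $\cT$ is analytic at $z_{aa'}$ for small $\varepsilon$. In the same limit $\cR_3(z_{aa'})$ tends to half the identity map, and the other three resolvents tend to the identity map. Hence $\cT(z_{aa'})\to\Lambda_4\Lambda_3\Lambda_2$. Having a positive definite Hermitian part is an open condition, and there are finitely many pairs $(a,a')$. \eop

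\section{Proof of Lemma 4}\label{ap:merge}

\subsection{Construction}

Rescale time so that $\omega=1/2$. In this appendix $X,Y,Z$ are the Pauli matrices, $P=(\id-X)/2$ and $Q=(\id-Y)/2$. On $\mathbb C^6=\mathbb C^2\oplus\mathbb C^2\oplus\mathbb C^2$ define
\begin{equation}
\begin{gathered}
h=0\oplus(\id-3P)\oplus(3Q-\id),\\
J_tv=e^{-\im th}(v,v,v)/\sqrt3,\qquad\Pi_t=J_tJ_t^\dagger .
\end{gathered}
\end{equation}
The spectrum of $h$ is $\{-2,\dots,2\}$. On the three summands it is congruent to $0$, $1$ and $-1$ modulo 3. Therefore $\Pi_t$ has period $2\pi$, and $\Pi_t$, $\Pi_{t+2\pi/3}$, $\Pi_{t+4\pi/3}$ are mutually orthogonal projectors. We use the same symbols for these operators tensored with the identity on $\mathbb C^D$.

Let $\tilde\cL=-\im[h,\cdot\,]+\mathrm{id}\otimes\cL$. It lies in $\cK_{9/2}$ and has the same rank as $\cL$. Group the given traces in twos, and replace $(B_1,O_1)$, $(B_2,O_2)$ by the single pair
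\begin{equation}
\begin{aligned}
\rho&=\frac1{2D}J_0\big[\id+\eta\big(X\otimes B_1+Y\otimes(B_2-B_1)\big)\big]J_0^\dagger,\\
O&=\Pi_{\pi/3}-\Pi_{5\pi/3}+\eta J_\pi(X\otimes O_1+Z\otimes O_2)J_\pi^\dagger .
\end{aligned}
\end{equation}
Here $\eta>0$ is so small that $\eta$ times either parenthesized sum has operator norm below 1. Then $\rho$ is a state with support $\ran\Pi_0$. The extreme eigenvalues of $O$ are $1$ and $-1$, with eigenspaces $\ran\Pi_{\pi/3}$ and $\ran\Pi_{5\pi/3}$. The trace of $\tilde\cL$ equals $1$ at $t\equiv\pi/3$ and $-1$ at $t\equiv5\pi/3$, modulo $2\pi$.

Let $\cL'\in\cK_{9/2}$, with operators $H'$, $G'$ and $K'_i$, give the same $k$ traces as $\tilde\cL$.

\subsection{The competitor has a decoherence-free algebra}

For real $t$ put $\mathcal V_t=e^{tG'}\ran\Pi_0$, a space of dimension $2D$. By the terms of \eqref{eq:dyson} with at most one jump, the support of $e^{t\cL'}(\rho)$ for $t>0$ contains $\mathcal V_t$, and also $e^{(t-\tau)G'}K_i'\mathcal V_\tau$ for $0\le\tau\le t$.

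When the trace equals $\pm1$, this support lies in an eigenspace of $O$ of dimension $2D$, which must then equal $\mathcal V_t$. Hence $\mathcal V_t=\ran\Pi_t$ for positive $t\equiv\pi/3$ or $5\pi/3$. Since $e^{tG'}$ is a group, $\mathcal V_t$ has period $2\pi$. The one-jump terms now give $K_i'\mathcal V_\tau\subset\mathcal V_\tau$ for all $\tau$. By \eqref{eq:dyson}, $e^{\tau\cL'}$ therefore maps states on $\mathcal V_t$ to states on $\mathcal V_{t+\tau}$.

Given $t$, choose $\tau\ge0$ with $t+\tau\equiv\pi/3$. Then $e^{\tau\cL'}$ sends states on $\mathcal V_t$ and states on $\mathcal V_{t+4\pi/3}$ to orthogonal subspaces. Channels do not increase trace distance, so $\mathcal V_t\perp\mathcal V_{t+4\pi/3}$. By periodicity and a dimension count,
\begin{equation}\label{eq:orth}
\mathbb C^{6D}=\mathcal V_t\oplus\mathcal V_{t+2\pi/3}\oplus\mathcal V_{t+4\pi/3}
\end{equation}
is an orthogonal decomposition for every $t$.

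Let $\Pi_t'$ project onto $\mathcal V_t$. We have shown that
\begin{equation}\label{eq:known}
\Pi'_t=\Pi_t\quad\text{for }t\in\{0,\pi/3,\pi,5\pi/3\}.
\end{equation}
By \eqref{eq:orth}, every $K_i'$ and its adjoint commute with all $\Pi_t'$. The definition of $\mathcal V_t$ then gives
\[
(\id-\Pi_t')\dot\Pi_t'\Pi_t'=(\id-\Pi_t')G'\Pi_t'=-\im(\id-\Pi_t')H'\Pi_t' ,
\]
so $\dot\Pi_t'=-\im[H',\Pi_t']$.

Let $\mathcal A$ be the $*$-algebra generated by the $\Pi_t'$. We use the standard structure of such decoherence-free algebras (cf.\ Ref.~\cite{BO}). The derivation $[H',\cdot\,]$ preserves $\mathcal A$, and derivations of finite-dimensional $C^*$-algebras are inner. So there is a Hermitian $h'\in\mathcal A$ such that $H'-h'$ commutes with $\mathcal A$. On $\mathcal A$, the adjoint of $\cL'$ acts as $\im[h',\cdot\,]$.

By periodicity, $e^{2\pi\im h'}$ is central in $\mathcal A$. In each simple summand of $\mathcal A$, the differences of eigenvalues of $h'$ are thus integers. Multiplied by $\im$, they are eigenvalues of the adjoint of $\cL'\in\cK_{9/2}$, so their moduli are at most 4. After adding a central element, we may assume that the spectrum of $h'$ lies in $\{-2,\dots,2\}$.

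\subsection{The ancilla and its frame are determined}

For $j=0,\pm1$, let
\[
E_j=\tfrac13\sum_{l=0}^2e^{2\pi\im l(j-h')/3}
\]
be the spectral projector of $h'$ for the eigenvalues congruent to $j$ modulo 3. By \eqref{eq:orth}, $J_0^\dagger E_jJ_0=\id/3$. The three maps $\sqrt3E_jJ_0$ are therefore isometries with orthogonal ranges. They form the block columns of a unitary $T$ with $TJ_0=J_0$. Their ranges are those of the $E_j$, so
\[
h'=T\big[0\oplus(\id-3P')\oplus(3Q'-\id)\big]T^\dagger
\]
for some projectors $P',Q'$ on $\mathbb C^{2D}$. Put $X'=\id-2P'$ and $Y'=\id-2Q'$.

Let $t\in\{\pi/3,\pi,5\pi/3\}$ and $w=e^{\im t}$, so that $w^3=-1$. Then
\[
b_t':=J_0^\dagger e^{-\im th'}J_0=(\id+\bar wX'+wY')/3 ,
\]
and $J_0^\dagger\Pi_t'J_0=b_t'b_t'^\dagger$ equals
\begin{equation}\label{eq:povm}
\tfrac19\big[3\id+w(X'+Y'-X'Y')+\bar w(X'+Y'-Y'X')\big].
\end{equation}
The same formulas hold without primes. By \eqref{eq:known}, the two versions of \eqref{eq:povm} agree at three distinct values of $w$, whence
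\[
X'+Y'-X'Y'=X+Y-XY .
\]
The anti-Hermitian parts give $\frac12(X'Y'-Y'X')=XY$. The left side is an average of two unitaries and the right side is unitary, so $X'Y'=XY$. Therefore
\[
X'(\id+XY)=X'+Y'=X+Y=X(\id+XY).
\]
As $\id+XY=\id+\im Z$ is invertible, $X'=X$ and $Y'=Y$. Thus $h'=ThT^\dagger$ and $\Pi_t'=T\Pi_tT^\dagger$.

For our three values of $w$, the $2\times2$ matrix $3b_t$ has determinant $1-w^2-\bar w^2\in\{2,-1\}$. Hence the ranges of the three maps $\Pi_tJ_0=J_tb_t^\dagger$ span $\mathbb C^{6D}$. By \eqref{eq:known}, $T$ commutes with these $\Pi_t$, and it fixes $J_0$. So $T=\id$ and $h'=h$.

Now let $S$ commute with $\mathcal A$. Then $SJ_0=J_0S_0$ for some $S_0$ that commutes with the matrices \eqref{eq:povm}, and hence with $X+Y$ and $Z$. Thus $S_0=\id\otimes S_1$. The operator $S-\id\otimes S_1$ annihilates the three maps $\Pi_tJ_0$, so it is zero. Applying this to each $K_i'$ and to $H'-h$ yields
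\[
\cL'=-\im[h,\cdot\,]+\mathrm{id}\otimes\cL''
\]
for a GKSL generator $\cL''$ on $\mathbb C^D$. If $\lambda$ is an eigenvalue of $\cL''$, then $\lambda\pm4\im$ are eigenvalues of $\cL'$. Hence $\cL''\in\cK_{1/2}$.

\subsection{The original traces are determined}

The contribution of $\Pi_{\pi/3}-\Pi_{5\pi/3}$ to the trace does not depend on $\cL''$, and we subtract it. The remainder has the form $\sum_{l=-4}^4e^{\im lt}y_l(t)$, where each $y_l$ is an exponential polynomial with exponents in the strip $|\mathrm{Im}\,\lambda|<1/2$. The shifted strips are disjoint, so each $y_l$ is the same for $\cL''$ as for $\cL$.

To compute $y_3$, put $z=e^{\im t}$ and $a(t)=J_\pi^\dagger J_t$. Then
\[
3a(t)=z^2P-z(\id-Q)+\id-z^{-1}(\id-P)+z^{-2}Q .
\]
For a $2\times2$ matrix $x$, the coefficient of $z^3$ in $9\,a(t)\,x\,a(t)^\dagger$ is $-Px(\id-P)-(\id-Q)xQ$. For $x=\id$, $X$ and $Y$ it equals $0$, $-(X-\im Z)/2$ and $-(Y-\im Z)/2$, respectively. Consequently
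\[
y_3(t)=-\frac{\eta^2}{18D}\Big(\Tr\big[O_1e^{t\cL''}(B_1)\big]-\im\Tr\big[O_2e^{t\cL''}(B_2)\big]\Big).
\]
The real and imaginary parts return both original traces. Doing this for each of the $k$ pairs shows that $\cL''$ and $\cL$ agree on all $2k$ traces. By hypothesis $\cL''=\cL$, and so $\cL'=\tilde\cL$. \eop

\end{document}
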